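# A Short Proof of the Phase Transition in Block Sparse Recovery With Redundant Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the blocks of a measurement matrix are rank deficient, only the contribution of each block to the observation can be recovered. Li, Huang, Liu, Wang, and Eldar located the phase transition of this problem by showing that a matrix with independent, uniformly distributed orthonormal blocks has the Gaussian threshold for every convex set. In this article, we give a short proof of their result. We realize the blocks as polar factors of Gaussian blocks and show, by Jensen's inequality, that the resulting perturbation is smaller than the margin in Gordon's inequality. This settles the real case. One interpolation between real and complex Gaussian matrices settles the complex case. For $d$ blocks of rank $r$, the error probability is exponentially small in the number of measurements $n$ once $n$ exceeds a constant multiple of $r+\log d$. The term $\log d$ cannot be removed.

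## I. INTRODUCTION

Block sparse recovery seeks a vector $x$ with few nonzero blocks $x_i$ from an observation $y=Ax=\sum_{i=0}^{d-1}A_ix_i$. In some applications, such as a frequency agile radar that uses only part of its band, the blocks $A_i$ have dependent columns [1]. The vectors $x_i$ are then not identifiable, but the contributions $A_ix_i$ may be. They are estimated by the program [2], [3]

$$P'_{\ell_{2,1}}:\quad \min_{x}\ \sum_{i=0}^{d-1}\|A_ix_i\|\quad\text{s.t.}\quad Ax=y. \tag{1}$$

For real Gaussian matrices, convex recovery passes from failure to success when the number of measurements crosses the statistical dimension of a descent cone [4]. The success side goes back to Gordon [5], [6], and the failure side can be obtained from his inequality by duality [7], [8]. The curves for block sparse signals appear in [9] and [10]. Oymak and Tropp [11] extended the transition to a large class of matrices with independent entries. Plan and Vershynin [12] treated independent columns, with bounds whose constants do not locate the threshold.

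Li et al. [1] determined the transition of (1). They orthonormalize each block and show that the resulting matrix, whose entries are dependent, still has the Gaussian threshold [1, Prop. 3]. Their proof parametrizes the blocks by products of spheres, applies the Lévy–Gromov inequality, and estimates moments and singular values. It then adapts six propositions of [11], which dissect the index set, exchange entries for Gaussian ones, and bound the resulting hybrid matrices. The proof is written for real matrices, and the complex case is referred to the technique of [10]. We know of no other proof.

The complex case needs care, because the real representation of a complex Gaussian matrix has repeated entries [13]. For $\ell_1$ minimization, the complex threshold was studied by message passing in [14]. Chen et al. [15] recently proved it for random supports and a wide class of matrices, but their result does not concern general convex sets.

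The contributions of this article are as follows.

1) We prove the real case of [1, Prop. 3] from Gordon's inequality and one coupling lemma, which serves both sides of the transition. No result of [1] or [11] is used. The comparison of a random orthonormal frame with a Gaussian matrix through a factorization and Jensen's inequality is taken from Tropp [16]. Here it is applied to the error of the coupling.
2) We prove the complex case by showing that real and complex Gaussian matrices give the same value to a bilinear min–max problem, up to an absolute constant.
3) We obtain the phase transition curve of (1) over both fields, in a wider range of dimensions than the proof in [1] covers.

Section II fixes the model and lists the classical inequalities that we use. Section III states and proves the results, with the proofs of three lemmas placed in the appendices. Section IV concludes.

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $\beta=1$ or $2$, respectively. We regard $\mathbb K^N$ as a real Euclidean space with $\langle u,v\rangle=\operatorname{Re}(u^{\mathrm H}v)$, unit ball $B$, and unit sphere $\mathcal S$. Convexity refers to this real structure. A vector or matrix is *standard Gaussian* if all its real coordinates are independent $\mathcal N(0,1)$ variables. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Over $\mathbb R$, "unitary" means orthogonal.

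## II. PRELIMINARY KNOWLEDGE

Section II-A describes the recovery criterion and the random model. Section II-B collects the Gaussian tools.

### A. Blockwise Recovery and the Measurement Model

A signal $x$ is *blockwise recovered* if every minimizer $\hat x$ of (1), with $y=Ax$, satisfies $A_i\hat x_i=A_ix_i$ for all $i$. If each $A_i\in\mathbb K^{n\times m}$ has rank $r$, we can write

$$A_i=S_iT_i,\qquad S_i\in\mathbb K^{n\times r},\quad S_i^{\mathrm H}S_i=I,\quad \operatorname{rank}T_i=r. \tag{2}$$

We call $S=[S_0,\dots,S_{d-1}]$ a *block Haar matrix* if its blocks are independent and each is uniformly distributed on the $n\times r$ matrices with orthonormal columns. This is the model used in [1, App. C]; see also Section III-E.

### B. Statistical Dimension and Gaussian Inequalities

Let $K\ne\{0\}$ be a closed convex cone. The projection $\Pi_K$ onto $K$ satisfies $\|\Pi_Kv\|=\max_{x\in K\cap B}\langle x,v\rangle$. For a standard Gaussian vector $g$, put

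$$\omega(K)=\big(\mathbb E\|\Pi_Kg\|^2\big)^{1/2}.$$

In particular, $\omega(\mathbb K^n)=\sqrt{\beta n}$. The *statistical dimension* of a convex set $E$ with closed conic hull $K$ is $\delta(E)=\omega(K)^2/\beta$. Over $\mathbb R$ this is [1, Eq. (3)]. Over $\mathbb C$ it counts complex dimensions, as in [1, Eq. (7)].

FACT 1 (Gaussian concentration [17, Th. 5.5]) If $f$ is 1-Lipschitz, then $\mathbb Ee^{\lambda(f(g)-\mathbb Ef(g))}\le e^{\lambda^2/2}$ for all real $\lambda$. Hence each one-sided deviation of size $t$ from the mean has probability at most $e^{-t^2/2}$.

FACT 2 (Gordon and Chevet inequalities [5], [6]) Let $\Gamma$ be a real standard Gaussian matrix, and let $X,Y$ be nonempty compact subsets of unit spheres. With $w(X)=\mathbb E\max_{x\in X}\langle g,x\rangle$,

$$\mathbb E\min_{x\in X}\max_{y\in Y}\langle y,\Gamma x\rangle\ge w(Y)-w(X),\qquad \mathbb E\max_{x\in X}\max_{y\in Y}\langle y,\Gamma x\rangle\le w(Y)+w(X).$$

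FACT 3 ([4, Prop. 10.2]) One has $\omega(K)-1\le w(K\cap\mathcal S)\le\omega(K)$.

For nonzero closed convex cones $K$ and $L$, we use the restricted singular value and norm (cf. [18])

$$\sigma(A;K,L)=\min_{x\in K\cap\mathcal S}\|\Pi_LAx\|,\qquad \|A\|_K=\max_{x\in K\cap B}\|Ax\|.$$

Both are 1-Lipschitz in $A$ for the Frobenius norm, and the second is convex. Facts 2 and 3 give

$$\mathbb E\,\sigma(\Gamma;K,L)\ge\omega(L)-\omega(K)-1. \tag{3}$$

They also give, for a standard Gaussian matrix $G$ with $n$ rows over either field,

$$\mathbb E\|G\|_K\le2\big(\sqrt n+\omega(K)\big). \tag{4}$$

For $\mathbb K=\mathbb C$, this follows by treating $x\mapsto\operatorname{Re}Gx$ and $x\mapsto\operatorname{Im}Gx$ separately, since each is a real standard Gaussian matrix with $n$ rows.

## III. PHASE TRANSITION OF BLOCKWISE RECOVERY

We state the results in Section III-A, prove them in Sections III-B to III-D, and discuss their hypotheses in Section III-E.

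### A. Main Results

*1) Removing the Redundancy:* The first step is the deterministic equivalence [1, Th. 2].

PROPOSITION 1 Under (2), put $z_i=T_ix_i$. Then $x$ is blockwise recovered by (1) if and only if $z$ is the unique minimizer of $\|z'\|_{2,1}=\sum_i\|z'_i\|$ subject to $Sz'=Sz$.

*2) Phase Transition for Block Haar Matrices:* The central result is the following quantitative form of [1, Prop. 3].

THEOREM 2 For every $\epsilon\in(0,1)$ there are $C,c>0$, depending only on $\epsilon$, with the following property. Let $S\in\mathbb K^{n\times rd}$ be a block Haar matrix with

$$n\ge C(r+\log d). \tag{5}$$

Let $E\subset\mathbb K^{rd}$ be a nonempty convex set with $0\notin E$, and let $K$ be its closed conic hull. Each of the following holds with probability at least $1-16e^{-cn}$.

1) If $n\ge(1+\epsilon)\delta(E)$, then $K\cap\operatorname{null}(S)=\{0\}$. In particular, $0\notin SE$.
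2) If $n\le(1-\epsilon)\delta(E)$, then $0\in SE$.

*3) The Phase Transition Curve:* Let $\chi_k$ be a chi variable with $k$ degrees of freedom. The curve in [1, Eq. (8)] is

$$\varphi=\frac1\beta\inf_{\tau\ge0}\Big\{s(\beta r+\tau^2)+(d-s)\,\mathbb E(\chi_{\beta r}-\tau)_+^2\Big\}. \tag{6}$$

COROLLARY 3 Let $A_i=S_iT_i$, where $S$ is block Haar and the $T_i$ are fixed matrices of rank $r$. Fix $x$ with exactly $s\ge1$ nonzero contributions $A_ix_i$. For every $\epsilon\in(0,1)$ there are $C,c>0$, depending only on $\epsilon$, such that under (5) each of the following holds with probability at least $1-16e^{-cn}$.

1) If $n\ge(1+\epsilon)\varphi$, then $x$ is blockwise recovered.
2) If $n\le(1-\epsilon)\varphi$, then $x$ is not blockwise recovered.

By conditioning, the $T_i$ and $x$ may be random, provided that they are independent of $S$. This covers independent rank-$r$ blocks whose laws are invariant under unitary multiplication on the left, including the Gaussian-based blocks simulated in [1].

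### B. Proof of Proposition 1

The map $x'\mapsto z'=(T_ix'_i)_i$ is onto $\mathbb K^{rd}$, and it satisfies $Ax'=Sz'$ and $\|A_ix'_i\|=\|z'_i\|$. The minimizers of (1) are therefore exactly the preimages of the minimizers of the $\ell_{2,1}$ problem. Finally, $A_ix'_i=A_ix_i$ if and only if $z'_i=z_i$. ■

### C. Proof of Theorem 2

We use two lemmas. The first says that a multiple of $S$ is close to a Gaussian matrix on any given cone.

LEMMA 4 Let $0<\eta\le1/4$, and suppose that $\alpha:=2d\,9^{2r}e^{-n\eta^2/32}\le1/4$. A block Haar matrix $S$ and a standard Gaussian matrix $G$ can be coupled so that, for every nonzero closed convex cone $K$,

$$\mathbb P\Big\{\|G-\sqrt{\beta n}\,S\|_K>6\eta\big(\sqrt n+\omega(K)\big)\Big\}\le\alpha+e^{-n/2}.$$

PROOF See Appendix A. ■

The second says that the Gaussian transition holds with a margin. Over $\mathbb R$ it is immediate from (3) and Fact 1.

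LEMMA 5 Let $G$ be standard Gaussian over $\mathbb K$, and let $0<\gamma<1$. Let $K,L$ be nonzero closed convex cones with $\omega:=\omega(L)\ge100/\gamma^2$ and $\omega(K)\le(1-\gamma)\omega$. Then

$$\mathbb P\{\sigma(G;K,L)\le\gamma^2\omega/32\}\le14e^{-\gamma^2\omega^2/64}.$$

PROOF See Appendix B. ■

To prove the theorem, set

$$\gamma=\epsilon/4,\qquad \eta=\gamma^2/384,\qquad c=\eta^2/64,\qquad \omega=\max\{\sqrt{\beta n},\,\omega(K)\}.$$

In both cases, the smaller of $\sqrt{\beta n}$ and $\omega(K)$ is at most $(1-\gamma)\omega$. Choose $C$ so large that (5) implies $\alpha\le e^{-cn}\le1/4$ and $\sqrt n\ge100/\gamma^2$. By Lemma 4, outside an event of probability at most $2e^{-cn}$, the matrix $R=G-\sqrt{\beta n}\,S$ satisfies

$$\|R\|_K\le12\eta\omega=\gamma^2\omega/32.$$

In case 1), apply Lemma 5 to $G$ and the pair $(K,\mathbb K^n)$. Outside a further event of probability at most $14e^{-cn}$, every unit vector $x\in K$ satisfies

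$$\sqrt{\beta n}\,\|Sx\|\ge\sigma(G;K,\mathbb K^n)-\|R\|_K>0.$$

In case 2), apply Lemma 5 to $G^{\mathrm H}$ and the pair $(\mathbb K^n,K)$. With the same probability bound, every unit vector $y\in\mathbb K^n$ satisfies

$$\sqrt{\beta n}\max_{x\in K\cap B}\langle y,Sx\rangle\ge\sigma(G^{\mathrm H};\mathbb K^n,K)-\|R\|_K>0. \tag{7}$$

If the convex set $SE$ missed the origin, separation would give a unit vector $y$ with $\langle y,Sx\rangle\le0$ for all $x\in E$, and hence for all $x\in K$. This contradicts (7). ■

### D. Proof of Corollary 3

Let $z$ be as in Proposition 1, and take $E=\{v:\|z+v\|_{2,1}<\|z\|_{2,1}\}$. Its closed conic hull $K$ contains every $v$ with $\|z+v\|_{2,1}\le\|z\|_{2,1}$. Recovery thus succeeds if $K\cap\operatorname{null}(S)=\{0\}$, and it fails if $0\in SE$.

LEMMA 6 For this set, $(1-1/s)\varphi\le\delta(E)\le\varphi\le5s(r+\log d)$.

PROOF See Appendix C. ■

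Apply Theorem 2 with $\epsilon/2$, and enlarge $C$ so that $C\ge10/\epsilon$. Part 1) follows from $\delta(E)\le\varphi$. In part 2), the inequalities $C(r+\log d)\le n\le5s(r+\log d)$ force $1/s\le\epsilon/2$. Hence $n\le(1-\epsilon/2)^2\varphi\le(1-\epsilon/2)\delta(E)$, as required. ■

### E. Discussions

The statement of [1, Prop. 3] leaves part of its hypotheses implicit. The following remarks compare it with Theorem 2. They are not used in the proofs.

*1) The Size Condition:* The proof in [1] treats $r$ as a constant, and its Appendix D requires $(n+rd)^{8/9}\le\min(n,rd)$. For large $n$, this is much stronger than (5). Some condition is necessary. Take $r=1$ and $E=\{(1,v):\|v\|_1\le1/2\}$. The columns of $S$ have unit norm, so $\|Sx\|\ge1/2$ on $E$ for every $n$. On the other hand, the points $e_0+e_i/2$ show that $\delta(E)\ge c_0\log d$ for large $d$, with $c_0>0$ absolute. Part 2) is therefore false when $n$ is a small multiple of $\log d$.

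*2) The Haar Assumption:* The statement in [1] mentions only that each column is uniform, while the proof uses uniformly distributed blocks. The latter reading is the correct one. To see this, let $u=(u_1,u_2)$ be a uniform unit vector in $\mathbb R^{2k}\times\mathbb R^k$. Choose $v=(v_1,v_2)$ uniformly subject to $\|v_1\|=\|u_1\|$, $\|v_2\|=\|u_2\|$, and

- $v_2=-u_2$ and $\langle u_1,v_1\rangle=\|u_2\|^2$, if $\|u_2\|\le\|u_1\|$;
- $v_1\perp u_1$ and $v_2\perp u_2$, otherwise.

Then $v$ is uniform and orthogonal to $u$. Take $d=5k$ independent blocks $[u,v]$ and $E=\{(a_i,a_i)_i:a_i\ge0,\ \sum_ia_i=1\}$. Here $\delta(E)=d/2$, so $n=3k=1.2\,\delta(E)$. With probability tending to one, all blocks fall in the first case. The $5k$ sums $u+v$ are then independent and rotation invariant in $\mathbb R^{2k}$. By Wendel's formula [19], their convex hull misses the origin with probability $\mathbb P\{\mathrm{Bin}(5k-1,1/2)<2k\}\to0$. Thus part 1) fails.

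*3) Very Few Measurements:* Values of $n$ far below the threshold may violate (5), but a standard net argument covers them. Let $f(y)=\|\Pi_KS^{\mathrm H}y\|$, and let $\mu$ be its mean, which is the same for all unit $y$. Write $G=SW$ as in Appendix A. Each $W_i/\|W\|$ is an average of unitary matrices, and the vectors $S_i^{\mathrm H}y$ are independent and unitarily invariant. Jensen's inequality, (4), and Facts 1 and 3 give

$$\omega(K)-1\le\mathbb E\|\Pi_KWS^{\mathrm H}y\|\le\mu\,\mathbb E\|W\|\le\mu\big(5\sqrt n+\sqrt{2\log d}\big).$$

For fixed unit $y$, $f(y)$ is a convex 1-Lipschitz function of $d$ independent uniform unit vectors in $\mathbb K^n$. Such a function deviates from its mean by $t$ with probability at most $C_1e^{-c_1nt^2}$, with absolute constants [20, Chs. 4 and 5]. Hence $|f-\mu|\le\mu/4$ on a $1/4$-net of $\mathcal S$, except with probability at most $C_19^{2n}e^{-c_1n\mu^2/16}$. Sublinearity then gives $\max_{\mathcal S}f\le5\mu/3$ and $\min_{\mathcal S}f\ge\mu/3$, so $0\in SE$ by separation.

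The exceptional probability tends to zero when $\delta(E)/(n+\log d)\to\infty$. Combining this with Theorem 2, both conclusions hold with probability tending to one, uniformly over all $n\ge r$ on the respective sides of the threshold, whenever $\delta(E)/(r+\log d)\to\infty$.

## IV. CONCLUSION

Orthonormalizing the blocks of a Gaussian matrix moves it, on any fixed cone, by less than the margin in Gordon's inequality. This explains the phase transition found in [1] and proves it over both fields. As in [1], the theorem concerns independent random blocks. It does not cover the Fourier-type matrix of a frequency agile radar.

## APPENDIX A
## PROOF OF LEMMA 4

Put $\nu=\beta n$. Split $G$ into $n\times r$ blocks and take their polar decompositions

$$G_i=S_iW_i,\qquad W_i=(G_i^{\mathrm H}G_i)^{1/2}.$$

For every unitary $U$, the matrix $UG_i$ has the law of $G_i$ and has polar factors $(US_i,W_i)$. Hence $S$ is block Haar and independent of $W=\operatorname{diag}(W_0,\dots,W_{d-1})$. Invariance on the right shows that $\mathbb EW_i$ commutes with all unitary matrices, so $\mathbb EW=\kappa I$ for a scalar $\kappa$. With $D=W-\sqrt\nu I$, we have

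$$G-\sqrt\nu\,S=SD,\qquad \mathbb E[G\mid S]=\kappa S. \tag{8}$$

*Step 1. Bound $D$:* The sphere of $\mathbb K^r$ has a $1/4$-net with at most $9^{2r}$ points. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net [21, Lemmas 5.2 and 5.4]. Therefore

$$\|W_i/\sqrt\nu-I\|\le\|W_i^2/\nu-I\|\le2\max_{a\in\text{net}}\big|\|G_ia\|^2/\nu-1\big|.$$

Each $\|G_ia\|^2$ has law $\chi^2_\nu$, and $\mathbb P\{|\chi_\nu^2/\nu-1|\ge t\}\le2e^{-\nu t^2/8}$ for $0<t<1$ [22, Ex. 2.11]. A union bound gives $\mathbb P\{\|D\|>\eta\sqrt\nu\}\le\alpha$. Since $W$ is positive semidefinite, it also follows that $\kappa\ge(1-\alpha)(1-\eta)\sqrt\nu\ge\sqrt\nu/2$.

*Step 2. Bound $SD$ on the cone:* Fix a square matrix $Q$ with $\|Q\|\le1$. For every nonnegative convex function $\psi$, two applications of Jensen's inequality give

$$\mathbb E\psi(\kappa SQ)\le\mathbb E\psi(GQ)\le\mathbb E\psi(G).$$

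The first uses (8). The second uses that $GQ+G'(I-Q^{\mathrm H}Q)^{1/2}$ has the law of $G$ when $G'$ is an independent copy of $G$.

Take $\psi(A)=e^{\lambda\|A\|_K}$ with $\lambda=\sqrt n+\omega(K)$. By (4) and Fact 1, $\mathbb E\psi(G)\le e^{5\lambda^2/2}$. Markov's inequality yields

$$\mathbb P\{\kappa\|SQ\|_K>3\lambda\}\le e^{-\lambda^2/2}\le e^{-n/2}.$$

Now condition on $D$, which is independent of $S$. If $\|D\|\le\eta\sqrt\nu$, we may take $Q=D/(2\eta\kappa)$. The last event then reads $\|SD\|_K>6\eta\lambda$. ■

## APPENDIX B
## PROOF OF LEMMA 5

### A. The Real Case

For a real standard Gaussian matrix $\Gamma$, (3) gives $\mathbb E\sigma(\Gamma;K,L)\ge\gamma\omega-1\ge3\gamma\omega/4$. By Fact 1,

$$\mathbb P\{\sigma(\Gamma;K,L)\le\gamma\omega/2\}\le e^{-\gamma^2\omega^2/32}. \tag{9}$$

This proves the lemma over $\mathbb R$.

### B. Comparing Complex and Real Gaussian Matrices

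View the standard Gaussian matrix $G\in\mathbb C^{n\times N}$ as a real $2n\times2N$ matrix. Let $\Gamma$ be an independent real standard Gaussian matrix of that size. Below, $\mathrm T$ denotes the transpose in real coordinates, and $j=\sqrt{-1}$.

LEMMA 7 Let $X\subset\mathbb C^N$ and $Y\subset\mathbb C^n$ be nonempty compact convex subsets of the unit balls, and fix $a\in\mathbb C^N$. For a real $2n\times2N$ matrix $A$, put

$$\Phi(A)=\min_{x\in X}\max_{y\in Y}\{\langle y,Ax\rangle-\langle a,x\rangle\}.$$

Then $\mathbb P\{\Phi(G)<t-3\}\le\mathbb P\{\Phi(\Gamma)<t\}$ for every real $t$.

The proof uses the classical Gaussian interpolation behind the inequalities of Slepian and Gordon. The closest results we know are the asymptotic comparisons for matrix variables of Ghane, Malik, and Hassibi [23] and of Bosch [24]. Bosch isolates a skew covariance term, analogous to (11) below, and shows under concentration hypotheses that it contributes $O(1)$ within a single basin. He also describes an interpolation for problems with a unique saddle point.

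PROOF It suffices to prove

$$\mathbb E\phi(\Phi(G)+2)\ge\mathbb E\phi(\Phi(\Gamma)-1)$$

for every smooth nondecreasing $\phi$ whose derivative has compact support, and then let $\phi$ tend to the indicator of $[t-1,\infty)$. Since $\Phi$ is continuous in $X$ and $Y$ for the Hausdorff distance, we may assume that both are polytopes with nonempty interior in the unit balls.

*Step 1. Smooth the problem:* Write $X=\{x:b_l(x)\ge0\text{ for all }l\}$ with finitely many nonconstant affine functions $b_l$. Set

$$f_X(x)=\tfrac12\|x\|^2+\rho\sum_l\big(1+b_l(x)\log b_l(x)\big),$$

with $\rho>0$ so small that $0\le f_X\le1$ on $X$. Define $f_Y$ in the same way, and let

$$F(A)=\min_{x\in X}\max_{y\in Y}\{\langle y,Ax\rangle-\langle a,x\rangle+f_X(x)-f_Y(y)\}.$$

Then $|F-\Phi|\le1$. The objective is strongly convex in $x$ and strongly concave in $y$, so it has a unique saddle point $(x,y)$. This point is interior, because $b\log b$ has slope $-\infty$ at zero. The Hessian there is

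$$M=\begin{bmatrix}\nabla^2f_X&A^{\mathrm T}\\A&-\nabla^2f_Y\end{bmatrix}.$$

It satisfies $\langle(u,-v),M(u,v)\rangle\ge\|u\|^2+\|v\|^2$, so $\|M^{-1}\|\le1$.

By the implicit function theorem, the saddle point is smooth in $A$. Its derivative in a direction $Z$ is $-M^{-1}\zeta_Z$, where $\zeta_Z=(Z^{\mathrm T}y,Zx)$. Consequently,

$$\partial_ZF=\langle y,Zx\rangle,\qquad \partial_Z^2F=-\zeta_Z^{\mathrm T}M^{-1}\zeta_Z. \tag{10}$$

Both derivatives are bounded uniformly in $A$.

*Step 2. Compare the covariances:* Fix $A$, and let the direction $Z$ be an independent copy $G'$ of $G$ or $\Gamma'$ of $\Gamma$. In both cases, $\mathbb E(\partial_ZF)^2=\|x\|^2\|y\|^2$. The variance of

$$\langle(u,v),\zeta_Z\rangle=\langle y,Zu\rangle+\langle v,Zx\rangle$$

is $\|yu^{\mathrm H}+vx^{\mathrm H}\|_F^2$ for $G'$. For $\Gamma'$ it is $\|yu^{\mathrm T}+vx^{\mathrm T}\|_F^2$, computed in real coordinates. The difference is

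$$2\operatorname{Re}\big[(y^{\mathrm H}v)(x^{\mathrm H}u)\big]-2\langle y,v\rangle\langle x,u\rangle=-2\langle jx,u\rangle\langle jy,v\rangle. \tag{11}$$

Thus $\operatorname{Cov}\zeta_{G'}-\operatorname{Cov}\zeta_{\Gamma'}=-(pq^{\mathrm T}+qp^{\mathrm T})$, where $p=(jx,0)$ and $q=(0,jy)$ have norm at most one. By (10),

$$\mathbb E\,\partial_{G'}^2F-\mathbb E\,\partial_{\Gamma'}^2F=2p^{\mathrm T}M^{-1}q\ge-2. \tag{12}$$

*Step 3. Interpolate:* Let $A_\theta=\sqrt\theta\,G+\sqrt{1-\theta}\,\Gamma$. For smooth $\psi$ with bounded first and second derivatives, Gaussian integration by parts gives

$$\frac{d}{d\theta}\mathbb E\psi(A_\theta)=\tfrac12\mathbb E\big[\partial^2_{G'}\psi(A_\theta)-\partial^2_{\Gamma'}\psi(A_\theta)\big],\qquad0<\theta<1.$$

Apply this to $\phi(F+\theta)$, whose second derivative in the direction $Z$ is $\phi''\cdot(\partial_ZF)^2+\phi'\cdot\partial_Z^2F$. The terms with $\phi''$ cancel by Step 2. Including the explicit dependence on $\theta$, we get from (12)

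$$\frac{d}{d\theta}\mathbb E\phi\big(F(A_\theta)+\theta\big)=\mathbb E\Big[\phi'\big(F(A_\theta)+\theta\big)\big(1+p^{\mathrm T}M^{-1}q\big)\Big]\ge0.$$

Hence $\mathbb E\phi(F(G)+1)\ge\mathbb E\phi(F(\Gamma))$. The bound $|F-\Phi|\le1$ finishes the proof. ■

### C. The Complex Case

The minimum defining $\sigma$ is taken over a nonconvex set, so Lemma 7 does not apply to it directly. We detect a small value of $\sigma$ by a random linear term. Let $h\in\mathbb C^N$ be an independent standard Gaussian vector. Take $X=K\cap B$, $Y=L\cap B$, and $a=\gamma h/2$, so that

$$\Phi(A)=\min_{x\in K\cap B}\Big\{\|\Pi_LAx\|-\frac\gamma2\langle h,x\rangle\Big\}.$$

If $\sigma(\Gamma;K,L)>\gamma\omega/2$ and $\|\Pi_Kh\|\le\omega$, then $\Phi(\Gamma)=0$. Since $\mathbb E\|\Pi_Kh\|\le(1-\gamma)\omega$, Fact 1 and (9) give

$$\mathbb P\{\Phi(\Gamma)<0\}\le2e^{-\gamma^2\omega^2/32}.$$

Now fix $G$ with $\sigma(G;K,L)\le\gamma^2\omega/32$, and let the unit vector $x_0$ attain this minimum. Whenever $\langle h,x_0\rangle\ge\gamma\omega/8$, we have $\Phi(G)\le-\gamma^2\omega/32<-3$. The variable $\langle h,x_0\rangle$ is $\mathcal N(0,1)$, so it exceeds $t\ge0$ with probability at least $e^{-(t+1)^2/2}/\sqrt{2\pi}\ge e^{-t^2}/7$. Integrating over $G$, and applying Lemma 7 conditionally on $h$, we obtain

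$$\tfrac17e^{-\gamma^2\omega^2/64}\;\mathbb P\{\sigma(G;K,L)\le\gamma^2\omega/32\}\le\mathbb P\{\Phi(G)<-3\}\le2e^{-\gamma^2\omega^2/32}.$$

This is the bound of Lemma 5. ■

## APPENDIX C
## PROOF OF LEMMA 6

We follow the descent cone recipe of [4]; related error bounds appear there and in [25]. Let $\Lambda$ index the $s$ nonzero blocks of $z$, and put $u_i=z_i/\|z_i\|$ for $i\in\Lambda$. The polar cone of $K$ is generated by the subdifferential of $\|\cdot\|_{2,1}$ at $z$. It therefore consists of the vectors $v$ for which some $\tau\ge0$ satisfies $v_i=\tau u_i$ on $\Lambda$ and $\|v_i\|\le\tau$ off $\Lambda$. As $\|\Pi_Kg\|$ is the distance from $g$ to this cone,

$$\beta\delta(E)=\mathbb E\min_{\tau\ge0}J(\tau),\qquad J(\tau)=\sum_{i\in\Lambda}\|g_i-\tau u_i\|^2+\sum_{i\notin\Lambda}(\|g_i\|-\tau)_+^2.$$

By (6), $\beta\varphi=\min_{\tau\ge0}\mathbb EJ(\tau)$. Hence $\delta(E)\le\varphi$.

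Let $\tau_*$ minimize $\mathbb EJ$. Since $\mathbb EJ'(0)\le0$, we have $\mathbb EJ'(\tau_*)=0$. The function $J(\tau)-s\tau^2$ is convex, so

$$\min_{\tau\ge0}J(\tau)\ge J(\tau_*)-\frac{J'(\tau_*)^2}{4s}.$$

Independence of the blocks gives

$$\tfrac14\mathbb EJ'(\tau_*)^2=\operatorname{var}\big(J'(\tau_*)/2\big)\le s+(d-s)\mathbb E(\chi_{\beta r}-\tau_*)_+^2\le\beta\varphi.$$

Thus $\delta(E)\ge(1-1/s)\varphi$.

Finally, take $\tau=\sqrt{\beta r}+\sqrt{2\log d}$. Fact 1 gives $\mathbb P\{\chi_{\beta r}>\tau+t\}\le e^{-t^2/2}/d$ for $t\ge0$, so $\mathbb E(\chi_{\beta r}-\tau)_+^2\le2/d$. Substituting in (6) yields $\varphi\le s(3r+4\log d)+2\le5s(r+\log d)$. ■
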